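# On the Best Breakdown Point of Affine Equivariant Estimators Computable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine equivariant estimators of multivariate location with 50% breakdown point, such as the transformation-retransformation spatial median, rely on searches that are infeasible when the dimension $d$ is large. We show that, under the randomized exponential time hypothesis, no affine equivariant estimator computable in polynomial time can improve substantially on a breakdown point of order $1/d$. Let the sample size $n$ lie between $2d+2$ and a fixed power of $d$, and let $2/3<\beta<1$. Then no such estimator resists a fraction $\exp\{(\log d)^\beta\}/d$ of outliers at every sample in general position for all large $d$. Resistance here means that the logarithm of the norm of the estimate is bounded by a polynomial in the bit length of the clean sample. A simple polynomial time estimator has breakdown point at least $\lfloor n/(d+1)\rfloor/n$ in this sense, so the exponent of $d$ is sharp. The impossibility result also holds for equivariant estimators of scatter and of regression.

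**Keywords and phrases:** affine equivariance, breakdown point, exponential time hypothesis, general position, spatial median, transformation-retransformation technique.

## 1 Introduction

The univariate median is equivariant, tolerates almost 50% contamination and is easy to compute. In higher dimensions, the co-ordinatewise and spatial medians keep the high breakdown point but lose affine equivariance (see Lopuhaä and Rousseeuw [20]). The transformation-retransformation (TR) technique restores equivariance by using a simplex of data points as a co-ordinate system (see Chakraborty et al. [7], Chakraborty and Chaudhuri [5]). Dhar and Chaudhuri [9] compared affine equivariant medians by efficiency and breakdown point, and found in favour of the TR spatial median. They also pointed out that its optimal simplex cannot be found in practice, so that one turns to probabilistic searches such as those in [6].

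The minimum covariance determinant (MCD) and minimum volume ellipsoid estimators (see Rousseeuw and Leroy [23]) and the projection median (see Zuo [26]) have similar difficulties. Monotone M-estimators are tractable, but their breakdown point is at most $1/(d+1)$ (see Maronna [21]). This raises a quantitative question: how much of the range between $1/d$ and $1/2$ is open to affine equivariant estimators that can be computed?

The published hardness results that we know of concern particular estimators or related geometric problems. Bernholt [2] proved that several high breakdown estimators, including the MCD, are NP-hard to compute. Hardt and Moitra [14] obtained a conditional threshold for robust subspace recovery. Their hard instances are far from general position, which is the setting in which breakdown points are usually guaranteed. Chen and Cherapanamjeri [8] studied the statistical cost of affine equivariance. On the positive side, polynomial time methods tolerate a constant fraction of outliers when the clean data satisfy distributional assumptions (see Diakonikolas et al. [10]).

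In this article we answer the question up to a factor $d^{o(1)}$, under the randomized exponential time hypothesis and for the quantitative form of the breakdown point defined in Section 2. Up to that factor, Maronna's bound applies to every affine equivariant estimator computable in polynomial time. Table 1 gives a summary.

**Table 1:** Resistance at all samples in general position, for $n\ge 2d+2$ polynomial in $d$. The entries that rest on Theorem 1 assume the randomized exponential time hypothesis.

| Estimator | Affine equivariant | Polynomial time | Number of outliers resisted |
|---|---|---|---|
| Co-ordinatewise median | No | Yes | $\lfloor (n-1)/2\rfloor$ |
| MCD, and TR spatial median based on it | Yes | No (Theorem 1) | $\lfloor (n-d-1)/2\rfloor$ (Theorem 2) |
| Disjoint simplex estimator | Yes | Yes | $\lfloor n/(d+1)\rfloor-1$ (Theorem 2) |
| Any estimator | Yes | Yes | Cannot reach $(n/d)\exp\{(\log d)^\beta\}$ for $2/3<\beta<1$ (Theorem 1) |

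For example, with $n=10d$ observations, the TR spatial median resists about $4.5d$ outliers. Under the hypothesis, $d^{o(1)}$ outliers are enough to defeat any affine equivariant polynomial time substitute for it.

## 2 A computational limit on the breakdown point

All data are rational, and $\langle X\rangle$ is the number of bits needed to write down a sample $X$. A sample of $n$ points in $R^d$ is in *general position* if any $d+1$ of them are affinely independent. We call $n=n(d)$ a *polynomial sample size* if it is computable in time polynomial in $d$ and satisfies $2d+2\le n\le d^A$ for a constant $A$ and all large $d$.

A location estimator $T$ is *affine equivariant* if $T(\Phi Y)=\Phi T(Y)$ for every invertible rational affine map $\Phi$. We allow $T$ to have several values, as happens with ties. We say that $T$ *resists* $m=m(d)$ outliers if there is a constant $c$ such that, for all large $d$,
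$$\|T(Y)\|\le 2^{\langle X\rangle^c} \tag{1}$$
whenever $X$ is a sample of size $n$ in general position and $Y$ is obtained from $X$ by replacing at most $m$ points. The finite sample breakdown point of Donoho and Huber [11] is then at least $(m+1)/n$. Their definition asks only for a finite bound in (1). We explain in Section 3 why a result on computation needs a quantitative one.

We say that $T$ is *computable in polynomial time* if a randomized algorithm, running in time polynomial in $\langle Y\rangle$, returns a point within distance 1 of a value of $T(Y)$ with probability at least $1-1/d$. For a single-valued equivariant $T$, success probability $2/3$ is equivalent, by repetition and rescaling.

The *randomized exponential time hypothesis* (ETH) states that, for some $\delta>0$, no bounded error randomized algorithm decides satisfiability of 3-CNF formulas with $\nu$ variables in time $O(2^{\delta\nu})$ (see Impagliazzo and Paturi [15], Calabro et al. [4]). Put
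$$m_\beta(d)=\left\lfloor \frac nd\exp\{(\log d)^\beta\}\right\rfloor .$$

**Theorem 1:** *Assume the randomized ETH. Let $n(d)$ be a polynomial sample size, and let $2/3<\beta<1$. Then no affine equivariant location estimator that is computable in polynomial time resists $m_\beta(d)$ outliers.*

In particular, a fraction $d^{-1+\gamma}$ of outliers cannot be resisted for any $\gamma>0$. The estimator need not be consistent, continuous or invariant under permutations of the data. The proof also covers randomized polynomial time searches whose output is equivariant in distribution and satisfies (1) with probability at least $1-1/d$.

### 2.1 Comparison with attainable breakdown points

We consider three affine equivariant estimators. On degenerate samples where a recipe is undefined, the estimate is taken to be the mean.

The MCD estimator is the mean of $h=\lfloor(n+d+1)/2\rfloor$ observations whose covariance matrix $S$ has the least determinant.

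The TR spatial median based on the MCD minimizes $\sum_i\|E^{-1}(Y_i-t)\|$ over $t$. Here $E=[Y_{i_1}-Y_{i_0},\dots,Y_{i_d}-Y_{i_0}]$ is chosen, among nonsingular matrices of this form, to minimize $\mathrm{tr}(E^TS^{-1}E)/\{\det(E^TS^{-1}E)\}^{1/d}$ (see [5, 7]).

For the *disjoint simplex estimator*, form $\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ consecutive observations, and put $m_0=\lfloor n/(d+1)\rfloor-1$. For each affinely independent group, take the ellipsoid whose centre and shape are the mean and covariance matrix of the group, and scale it to the least size that covers $n-m_0$ observations. The estimate is the centre of the first ellipsoid of least volume. This is the usual subset algorithm for the minimum volume ellipsoid, run on a fixed design of subsets (compare [22, 23]).

**Theorem 2:** *Let $n\ge 2d+2$. The disjoint simplex estimator is computable exactly in deterministic polynomial time, and it resists $\lfloor n/(d+1)\rfloor-1$ outliers. The MCD estimator and the TR spatial median based on it resist $\lfloor(n-d-1)/2\rfloor$ outliers.*

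The proof consists of the classical breakdown arguments with explicit bounds. The first assertion shows that the exponent of $d$ in Theorem 1 is sharp. The second shows that (1) is met by the estimators that motivated the question.

### 2.2 Results related to scatter and regression

An affine equivariant scatter estimator is a positive definite matrix with $\Sigma(PY+b)=P\Sigma(Y)P^T$ for invertible $P$. It resists $m$ outliers if both $\Sigma(Y)$ and $\Sigma(Y)^{-1}$ satisfy (1). We use the operator norm, also for the error of computation.

A regression sample $(u_i,y_i)\in R^d\times R$ is in general position if any $d$ of the $u_i$ are linearly independent. An estimator is regression equivariant if adding $u_i^Tv$ to each $y_i$ adds $v$ to the estimate. Resistance is again defined by (1).

**Theorem 3:** *Under the assumptions of Theorem 1, no affine equivariant scatter estimator and no regression equivariant estimator that is computable in polynomial time resists $m_\beta(d)$ outliers. For regression, this holds even if only responses may be replaced.*

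### 2.3 A result related to sparse solutions of linear equations

Theorems 1 and 3 rest on the following unconditional statement.

**Theorem 4:** *Given a 3-CNF formula with $\nu=r^3$ variables, where $r$ is a sufficiently large integer, one can construct in deterministic time $2^{O(\nu/\log\nu)}$ positive integers $k,\Delta$ and a system of linear equations in $M$ unknowns with coefficients in $\{0,\pm1\}$, such that*
$$\log M\asymp \nu/\log\nu,\qquad Mk/\Delta\le \exp\{O(\nu^{2/3})\}.$$
*If the formula has exactly one satisfying assignment, then*

*(i) the system has a solution $z^*\in\{0,1\}^M$ with at most $k$ nonzero entries, from which the assignment can be read off;*

*(ii) every nonzero rational solution of the associated homogeneous system has at least $\Delta$ nonzero entries.*

Thus the hidden solution has $M^{o(1)}$ nonzero entries, while every other solution has $M^{1-o(1)}$. Property (ii) is what allows us to put the clean sample in general position. The ratio $\Delta/k=M^{1-o(1)}$ gives the sharp exponent.

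Bhattiprolu et al. [3] proved that the sparsest vector in a real subspace of $R^M$ is hard to approximate within $M^{c/\log\log M}$, unless NP has randomized subexponential algorithms. See [27] for recent progress on approximation factors in problems of this kind. Hardness of approximation does not by itself give (ii), which has to hold for a *satisfiable* formula. Kudria and Luo [18] recently proved hardness under a comparable uniqueness promise, namely randomized NP-hardness of bounded distance decoding at every fixed fraction of the minimum distance of a lattice.

Our construction uses several known ideas. Indicator tables with consistent marginals appear in Arora et al. [1], and the use of nearly injective projections is in the spirit of Khot's smooth label cover [17]. We recall the device of keeping a table for each clause and each way of satisfying it from a 2026 preprint of OpenAI on the closest vector problem. Lemma 1 below is a form of the expansion theorem of Kalev and Ta-Shma [16], which builds on Guruswami et al. [13]. What we add is a way of indexing the tables by an additive hash of the assignment, whose seeds are changed one at a time. This forces every spurious solution to occupy an $M^{-o(1)}$ fraction of some table.

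## 3 Some Concluding Remarks

Under the randomized ETH, the computational difficulty noted in [9] cannot be removed by a better search for the transformation matrix, nor by a different affine equivariant median. Any polynomial time replacement loses almost all of the worst case resistance.

A quantitative bound such as (1) is necessary for a result of this kind. Let $b(Y)$ be the bit length of the barycentric co-ordinates of the observations with respect to the lexicographically first affinely independent $d+1$ of them. This number is affine invariant and at most polynomial in $\langle Y\rangle$. Consider the estimator that equals the MCD if $b(Y)\ge2^n$, and the mean otherwise. It is affine equivariant. It also runs in polynomial time, because exhaustive search is used only on exponentially long inputs. For a fixed $X$ in general position, only finitely many $Y$ that retain $d+1$ points of $X$ have $b(Y)<2^n$, since those points and the barycentric co-ordinates determine $Y$. So this estimator stays bounded under $\lfloor(n-d-1)/2\rfloor$ replacements, although it is the sample mean on every input of realistic length.

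Theorem 1 concerns the worst sample in general position, and it asserts failure for infinitely many $d$. It does not conflict with guarantees for normal data such as those in [10], and it leaves the case of general elliptic data open. Some complexity assumption is needed, since the MCD would be computable in polynomial time if P were equal to NP. We do not know whether NP $\not\subseteq$ BPP suffices for the sharp exponent, or whether $\exp\{(\log d)^\beta\}$ can be replaced by a power of $\log d$.

## 4 Appendix: Proofs

**Proof of Theorem 1:** We use Theorem 4, which is proved below, and three published results.

(a) If 3-CNF satisfiability, restricted to formulas with at most one satisfying assignment, has a randomized algorithm running in time $O(2^{\delta\nu})$ for every $\delta>0$, then the randomized ETH is false (Calabro et al. [4]).

(b) Given $v\in\mathbb Q^j$ and a rational $0<\theta<1$, one can find in polynomial time $v'\in\mathbb Z^j$ and an integer $1\le Q\le2^{j(j+1)/4}\theta^{-j}$ with $\|Qv-v'\|_\infty\le\theta$ (Lenstra et al. [19, Proposition 1.39]).

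(c) A nonzero polynomial of total degree $j$, evaluated at independent uniform points of a set of size $R$, vanishes with probability at most $j/R$ (Schwartz [25]).

Suppose that $T$ contradicts the theorem. Given a formula with exactly one satisfying assignment, we shall find that assignment with probability at least $9/10$ in time $2^{O(\nu/\log\nu)}$. On other formulas we stop at the same time bound, and we always check the answer. By (a), this proves the theorem.

By adding variables fixed by unit clauses, we may assume that $\nu=r^3$ with $r$ large. Take the system of Theorem 4, and put
$$d=20M,\qquad n=n(d),\qquad m=m_\beta(d).$$
Any time polynomial in $d$ is $2^{O(\nu/\log\nu)}$.

We proceed in rounds. Each round adds to the system one equation that is satisfied by $z^*$, lowers the dimension of the solution set, and has integer coefficients of absolute value at most $2^{d^2}$. After at most $M$ rounds, only $z^*$ remains.

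Suppose that the current solution set has dimension $p\ge1$. Gaussian elimination writes it as $\{z_0+Gx:x\in\mathbb Q^p\}$, where $x$ consists of $p$ of the original unknowns. Hence $z^*=z_0+Gx^*$ with $x^*\in\{0,1\}^p$. Because the added coefficients are bounded, the running time and the bit lengths of $z_0$ and $G$ are bounded by one polynomial in $d$ for all rounds (see [24, Chapter 3]). By Theorem 4(ii), $Gu$ has at least $\Delta$ nonzero entries for every nonzero $u\in\mathbb Q^p$.

*Step 1: random equations.* Choose integer powers of two $\rho$ and $R$ with
$$\frac{7\log n}{\Delta}\le\rho\le\frac{28\log n}{\Delta},\qquad n^7\le R<2n^7 .$$
Draw independent vectors $c_1,\dots,c_n\in\mathbb Z^M$ with independent entries. Each entry is zero with probability $1-\rho$, and is otherwise uniform on $\{1,\dots,R\}$. The equation $c_i^Tz=0$ reads $a_i^Tx=b_i$, where $a_i=G^Tc_i$ and $b_i=-c_i^Tz_0$. For a fixed nonzero $u\in\mathbb Q^p$,
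$$P(a_i^Tu=0)\le(1-\rho)^\Delta+1/R\le n^{-6}. \tag{2}$$

We claim that, with probability $1-o(1/d)$, the following all hold.

1. The first entry $a_{i1}$ of $a_i$ is nonzero for every $i$.
2. Any $d$ of the $a_i$ span $\mathbb Q^p$.
3. We have $a_i^Tx^*=b_i$ for all but at most $m$ indices $i$.

By (2), the first statement fails with probability at most $n^{-5}$.

For the second, expose $d$ specified vectors in turn. As long as the earlier ones span a proper subspace, the next lies in that subspace with conditional probability at most $n^{-6}$. If the $d$ vectors do not span, this happens at least $d-p+1\ge d/2$ times. A union bound gives failure probability at most $n^d2^dn^{-3d}\le n^{-d}$.

For the third, equation $i$ can fail at $x^*$ only if the supports of $c_i$ and $z^*$ meet. These events are independent, and each has probability at most $k\rho$. By Theorem 4,
$$nk\rho\le (n/d)\exp\{O(\nu^{2/3})\}.$$
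Since $\log d\asymp\nu/\log\nu$ and $\beta>2/3$, this is at most $m/6$ for large $\nu$. The probability of $m$ or more failures is therefore at most $(enk\rho/m)^m\le2^{-m}=o(1/d)$. This proves the claim, and we assume the three statements from now on.

*Step 2: a sample in general position.* Put $\alpha_i=(a_{i2},\dots,a_{ip})/a_{i1}$. Draw $g_i\in\mathbb Z^{d-p}$ and $w_i\in\mathbb Z$, with all entries independent and uniform on $\{1,\dots,4^n\}$. Let
$$X_i=(\alpha_i,g_i,w_i)\in\mathbb Q^d,\qquad i=1,\dots,n .$$
For any $d+1$ indices, the first $p$ columns of the square matrix with rows $(1,X_i)$ are linearly independent, by statement 2. Its determinant is thus a nonzero polynomial of degree at most $d$ in the remaining entries. The same holds for any $d$ of the rows $(1,\alpha_i,g_i)$. By (c), all these determinants are nonzero with probability at least $1-2^nd/4^n$. In particular, $X$ is then in general position.

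The length $\langle X\rangle$ is bounded by one polynomial in $d$ for all rounds. We can therefore fix an integer $c'\ge2$ in advance so that $B=2^{d^{c'}}$ exceeds the right side of (1). Put $D=B^3$, and construct the sample
$$Y_i=(\alpha_i,\ g_i,\ w_i+Db_i/a_{i1}).$$
Write $x^*=(x_1^*,\bar x)$, and consider the shear
$$\Phi(\alpha,g,w)=\big(\alpha,\ g,\ w+D(x_1^*+\alpha^T\bar x)\big).$$
The algorithm does not know $\Phi$. However, $\Phi^{-1}Y_i=X_i$ whenever $a_i^Tx^*=b_i$. So $\Phi^{-1}Y$ is obtained from $X$ by changing the last co-ordinate of at most $m$ points. By (1) and equivariance, every value of $T(Y)$ has the form $\Phi(t)$ with $\|t\|\le B$.

*Step 3: an approximate equation.* Run the algorithm for $T$ on the sample $DY$, and divide its output by $D$. With probability at least $1-1/d$, this gives a rational point $(\hat\alpha,\hat g,\hat w)$ within $1/D$ of some $\Phi(t)$ with $\|t\|\le B$. The affine function $(\alpha,g,w)\mapsto w/D-x_1^*-\alpha^T\bar x$ has Lipschitz constant at most $d$, and its value at $\Phi(t)$ is $t_d/D$. Hence
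$$|\hat w/D-x_1^*-\hat\alpha^T\bar x|\le(B+d)/D .$$
Let $v\in\mathbb Q^{p+1}$ be the vector $(-\hat w/D,1,\hat\alpha)$ divided by its maximum norm, which is at least 1. Then
$$\|v\|_\infty=1,\qquad |v^T(1,x^*)|\le(B+d)/D .$$

*Step 4: an exact equation with small coefficients.* As in Frank and Tardos [12], apply (b) to $v$, with $\theta=1/\{4(p+1)\}$. Since $p\le d/20$, we have $Q\le2^{d^2}\le B$ for large $d$. Consequently,
$$|v'^T(1,x^*)|\le\frac14+\frac{B(B+d)}{B^3}<1 .$$
The left side is an integer, so $v'^T(1,x^*)=0$. Also $\|v'\|_\infty=Q\ge1$. The last $p$ entries of $v'$ cannot all vanish, because the first would then vanish too. Thus $v'^T(1,x)=0$ is an equation of the required kind.

Each round takes time polynomial in $d$. Given that the earlier rounds succeeded, it fails with probability at most $2/d$. The total failure probability is at most $2M/d=1/10$. $\square$

**Proof of Theorem 2:** Call a positive quantity *moderate* if it is at most $2^{\langle X\rangle^{O(1)}}$, uniformly in the contamination. By Cramer's rule, a simplex formed by $d+1$ clean points contains a ball whose radius has a moderate reciprocal. Likewise, its covariance matrix, its edge matrix and their inverses have moderate norms.

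The disjoint simplex estimator needs only polynomially many rational matrix computations, since volumes can be compared through their squares. Suppose that at most $m_0$ points are replaced. Then some group is clean, and its ellipsoid has moderate volume because $n-m_0$ clean points remain. So the selected ellipsoid also has moderate volume. It covers at least $n-2m_0\ge d+1$ clean points, and hence the reciprocals of its semi-axes are moderate. The volume bound now shows that the semi-axes themselves are moderate. As the ellipsoid contains a clean point, its centre has moderate norm.

Next, let $m=\lfloor(n-d-1)/2\rfloor$, so that $h\le n-m$ and $h-m=d+1$. Some $h$ points are clean, so $\det S$ is moderate. An optimal subset contains $d+1$ clean points. If $S_0$ is their covariance matrix, then $hS-(d+1)S_0$ is nonnegative definite, where covariances are normalized by the number of points. It follows that $\|S^{-1}\|$ is moderate, and therefore so is $\|S\|$. The MCD estimate lies within $(h\,\mathrm{tr}\,S)^{1/2}$ of a clean point, which gives (1).

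For the TR spatial median, a clean simplex gives a moderate value of the selection criterion. So the minimum $\kappa$ of the criterion is moderate. The condition number of $E^TS^{-1}E$ is at most $\kappa^d$, and hence $\|E\|\,\|E^{-1}\|$ is moderate. Write $|y|=\|E^{-1}y\|$. For a replaced point we use $|Y_i-t|\ge|Y_i|-|t|$, and for a clean point we use $|Y_i-t|\ge|Y_i|+|t|-2|X_i|$. Comparing the minimizer $t$ with the origin gives
$$(n-2m)|t|\le2\sum_i|X_i| .$$
Thus $\|t\|\le2\|E\|\,\|E^{-1}\|\sum_i\|X_i\|$, which is moderate. $\square$

**Proof of Theorem 3:** If the system of Theorem 4 has only one solution, we solve it directly. Otherwise, carry out Steps 1 and 2 of the first round in the proof of Theorem 1. It suffices to recover $x^*$ with probability $1-o(1)$.

For regression, take the regressors $u_i=(1,\alpha_i,g_i)$ and the responses $w_i+Db_i/a_{i1}$. The sample $(u_i,w_i)$ is in general position by Step 2. Subtracting $u_i^T(Dx^*,0)$ from the $i$-th response gives $w_i$ for all but at most $m$ indices. The computed estimate is therefore within $B+1$ of $(Dx^*,0)$. Dividing by $D$ and rounding gives $x^*$.

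For scatter, put $\tilde\Sigma=\Sigma(\Phi^{-1}Y)$ and $v=(\bar x,0)\in R^{d-1}$. Partition matrices according to the first $d-1$ co-ordinates and the last. By equivariance,
$$\Sigma(Y)_{11}=\tilde\Sigma_{11},\qquad \Sigma(Y)_{12}=\tilde\Sigma_{12}+D\tilde\Sigma_{11}v .$$
By resistance, $\|\tilde\Sigma_{12}\|\le B$ and $\|\tilde\Sigma_{11}^{-1}\|\le B$. Running the algorithm on $DY$ and dividing by $D^2$ gives $\hat\Sigma$ with $\|\hat\Sigma-\Sigma(Y)\|\le D^{-2}$. Hence $\|\hat\Sigma_{11}^{-1}\|\le2B$ and $\|\hat\Sigma_{12}-D\hat\Sigma_{11}v\|\le B+1$, so that
$$\|D^{-1}\hat\Sigma_{11}^{-1}\hat\Sigma_{12}-v\|\le 2B(B+1)/D<1/2 .$$
Rounding gives $\bar x$, and we try both values of $x_1^*$. $\square$

**Proof of Theorem 4:** The notation in this proof is independent of that in the preceding ones. Choose a prime $q$ with $2^r<q<2^{r+1}$, and put
$$s=\lceil r^2/\log r\rceil,\qquad \Delta=\lfloor q^{s-1}/r^{6s}\rfloor .$$
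We first prove two lemmas.

**Lemma 1:** *Let $S$ be a set of at most $\Delta$ polynomials in $\mathbb F_q[\tau]$ of degree less than $s+r$. For $a\in\mathbb F_q$, let $S_a$ be the set of their remainders modulo $(\tau-a)^s$. Then, for large $r$,*
$$\sum_{a\in\mathbb F_q}(|S|-|S_a|)\le\frac{4q}{r^2}\,|S| .$$

*Proof.* It is enough to show that every nonempty such $S$ contains an $f$ that shares its remainder with another member of $S$ for at most $4q/r^2$ values of $a$. The lemma then follows by removing $f$ and using induction.

Put $N=s+r$ and $t=\lceil q/r^6\rceil$. For large $r$ we have $stN\le4q/r^2<q$. Consider the polynomials $F\in\mathbb F_q[U_0,\dots,U_{s-1}]$ of degree less than $t$ in each variable. They form a space of dimension $t^s\ge q\Delta$. Write $F[f]=F(f,f',\dots,f^{(s-1)})$. This is a polynomial in $\tau$ of degree less than $stN$. The requirement that $F[f]=0$ for all $f\in S$ thus imposes fewer than $q\Delta$ linear conditions, and so it has a nonzero solution.

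Take a nonzero solution $F$ of least total degree. It is not constant. Let $j$ be the largest index for which $U_j$ occurs in $F$, and write $F_i=\partial F/\partial U_i$. Since $t<q$, the polynomial $F_j$ is nonzero. By minimality, $F_j[f]\ne0$ for some $f\in S$.

Let $a$ be any point other than the fewer than $stN$ roots of $F_j[f]$. Suppose that $g\in S$ is different from $f$ and that $g\equiv f$ modulo $(\tau-a)^s$. Then $g-f$ vanishes at $a$ to some exact order $\ell$ with $s\le\ell<N<q$. For $i\le j$, the derivative $(g-f)^{(i)}$ vanishes there to exact order $\ell-i\ge1$. Expanding $F$ gives
$$F[g]-F[f]=\sum_{i\le j}F_i[f]\,(g-f)^{(i)}+\text{terms of degree at least two in the }(g-f)^{(i)} .$$
The term with $i=j$ vanishes at $a$ to exact order $\ell-j$, and every other term vanishes to a higher order. This contradicts $F[g]=F[f]=0$. $\square$

Divide the variables of the formula into $r$ groups of $r^2$ variables each. An assignment is then written $\xi=(\xi_1,\dots,\xi_r)$ with $\xi_i\in\{0,1\}^{r^2}$. Let $J$ be the set of pairs $(C,\sigma)$, where $C$ is a clause and $\sigma$ is an assignment of the variables of $C$ that satisfies $C$. After removing repeated clauses, $|J|=O(\nu^3)$.

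Let $L$ be the space of $\lambda\in\mathbb Q^J$ for which $\sum_\sigma\lambda(C,\sigma)$ is the same for all $C$. We call this common value the *mass* of $\lambda$. For $\zeta\in\{0,1\}^{r^2}$, let $L(i,\zeta)$ consist of those $\lambda\in L$ for which $\lambda(C,\sigma)=0$ whenever $\sigma$ conflicts with assigning $\zeta$ to group $i$.

When the formula has a unique satisfying assignment $\xi^*$, let $\lambda^*\in L$ be the indicator of the pairs $(C,\xi^*|_C)$. It has mass 1. By uniqueness, every variable occurs in some clause, and so
$$\lambda^*\in L(i,\zeta)\quad\Longleftrightarrow\quad\zeta=\xi_i^* . \tag{3}$$

**Lemma 2:** *If $\xi^*$ is the unique satisfying assignment, then for every assignment $\xi$,*
$$\bigcap_{i=1}^r\{L(i,\xi_i)+\mathbb Q\lambda^*\}=\mathbb Q\lambda^* .$$

*Proof.* Let $\lambda$ be in the intersection. After subtracting a multiple of $\lambda^*$, we may assume that it has mass zero, and we must show that $\lambda=0$. Write $\lambda=\lambda_i+c_i\lambda^*$ with $\lambda_i\in L(i,\xi_i)$.

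If $\sigma$ differs from both $\xi|_C$ and $\xi^*|_C$, then it conflicts with some $\xi_i$, and so $\lambda(C,\sigma)=0$. Call group $i$ *active in $C$* if it contains a variable of $C$ on which $\xi$ and $\xi^*$ differ. In that case $\lambda(C,\xi^*|_C)=c_i$. So all groups active in $C$ have the same value of $c_i$.

If no group is active in $C$, or if this common value is zero, then $\lambda(C,\cdot)$ has at most one nonzero entry. It therefore vanishes, because the mass is zero. If the common value is nonzero, then $\lambda(C,\cdot)$ must have a second nonzero entry. Hence $(C,\xi|_C)\in J$, which means that $\xi$ satisfies $C$.

Define $\xi'_i=\xi_i$ if $c_i\ne0$, and $\xi'_i=\xi_i^*$ otherwise. On clauses of the first kind $\xi'$ agrees with $\xi^*$, and on clauses of the second kind it agrees with $\xi$. So $\xi'$ satisfies the formula, and $\xi'=\xi^*$. Consequently there is no clause of the second kind, and $\lambda=0$. $\square$

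*The system.* Let $V$ be the space of polynomials over $\mathbb F_q$ of degree less than $s$. Read $\zeta\in\{0,1\}^{r^2}$ as $r$ integers of $r$ bits each, and let $P_\zeta$ be the polynomial of degree less than $r$ with these coefficients. For $a\in\mathbb F_q$, let $\varphi_a(\zeta)\in V$ be the remainder of $\tau^sP_\zeta$ modulo $(\tau-a)^s$. Note that $\varphi_0=0$. The map $(y,\zeta)\mapsto y+\tau^sP_\zeta$ is injective on $V\times\{0,1\}^{r^2}$, and the remainder of $y+\tau^sP_\zeta$ modulo $(\tau-a)^s$ is $y+\varphi_a(\zeta)$.

A *line in direction $i$* is a subset of $\mathbb F_q^r$ obtained by fixing all co-ordinates except the $i$-th. There are $rq^{r-1}$ lines. For each line $e$ and each $(y,\zeta)\in V\times\{0,1\}^{r^2}$, introduce a vector of unknowns $\mu_e(y,\zeta)\in\mathbb Q^J$. With $i$ denoting the direction of $e$, impose the following equations.

(E1) $\mu_e(y,\zeta)\in L(i,\zeta)$.

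(E2) For each $\mathbf a=(a_1,\dots,a_r)\in\mathbb F_q^r$ and $w\in V$, the vector
$$\sum_{(y,\zeta):\ y+\varphi_{a_i}(\zeta)=w}\mu_e(y,\zeta)$$
is the same for all $r$ lines $e$ through $\mathbf a$. We denote it by $\mu_{\mathbf a}(w)$.

(E3) $\mu_{\mathbf 0}(w)=0$ for $w\ne0$, and $\mu_{\mathbf 0}(0)$ has mass 1.

These are linear equations with coefficients in $\{0,\pm1\}$, and only the mass condition in (E3) is inhomogeneous. The number of unknowns is $M=rq^{r-1}q^s2^{r^2}|J|$. Put $k=rq^{r-1}|J|$. Then
$$\log M=s\log q+O(r^2),\qquad \log\Delta=s\log q-O(r^2),\qquad \log k=O(r^2),$$
while $s\log q\asymp r^3/\log r$. This gives the stated bounds, and the system can be written down in time polynomial in $M$.

*Proof of (i).* Put $H(\mathbf a)=\sum_j\varphi_{a_j}(\xi_j^*)$. For the line $e$ in direction $i$ through $\mathbf a$, put
$$y_e=\sum_{j\ne i}\varphi_{a_j}(\xi_j^*),$$
which depends only on $e$. Let $\mu_e(y_e,\xi_i^*)=\lambda^*$, and let all other unknowns be zero. Then every sum in (E2) equals $\lambda^*$ if $w=H(\mathbf a)$, and zero otherwise. Since $H(\mathbf 0)=0$, all the equations hold. This solution has entries 0 and 1, at most $k$ of which are nonzero, and their positions reveal $\xi^*$.

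*Proof of (ii).* Let $\mu$ be a solution of the homogeneous system with fewer than $\Delta$ nonzero entries. We show that $\mu=0$. Put
$$S_e=\{(y,\zeta):\mu_e(y,\zeta)\notin\mathbb Q\lambda^*\}.$$
For $\mathbf a\in e$, let $W(e,\mathbf a)$ be the image of $S_e$ under $(y,\zeta)\mapsto y+\varphi_{a_i}(\zeta)$, and let $\delta(e,\mathbf a)=|S_e|-|W(e,\mathbf a)|$. Since $|S_e|<\Delta$, Lemma 1 gives
$$\sum_{\mathbf a\in e}\delta(e,\mathbf a)\le\frac{4q}{r^2}|S_e| . \tag{4}$$

We claim that each $w\in W(e,\mathbf a)$ has at least two preimages in $S_{e'}$ for some line $e'$ through $\mathbf a$. Suppose not. Then $w$ has exactly one preimage in $S_e$, so $\mu_{\mathbf a}(w)\notin\mathbb Q\lambda^*$. By (E2), $w$ must then have a preimage in $S_{e'}$ for every line $e'$ through $\mathbf a$, and by assumption that preimage is unique. Denote it by $(y_j,\xi_j)$ for the line in direction $j$. By (E1) and (E2),
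$$\mu_{\mathbf a}(w)\in L(j,\xi_j)+\mathbb Q\lambda^*\qquad\text{for every } j .$$
Lemma 2 now gives $\mu_{\mathbf a}(w)\in\mathbb Q\lambda^*$, a contradiction. This proves the claim.

At most $\delta(e',\mathbf a)$ values of $w$ have two or more preimages in $S_{e'}$. The claim therefore yields
$$|S_e|\le\delta(e,\mathbf a)+\sum_{e'\ni\mathbf a}\delta(e',\mathbf a).$$
Sum this over all pairs $(e,\mathbf a)$ with $\mathbf a\in e$. Each line has $q$ points and each point lies on $r$ lines, so (4) gives
$$q\sum_e|S_e|\le(r+1)\sum_e\sum_{\mathbf a\in e}\delta(e,\mathbf a)\le\frac{4(r+1)}{r^2}\,q\sum_e|S_e| .$$
For $r\ge5$, this forces every $S_e$ to be empty.

Thus every $\mu_e(y,\zeta)$ is a multiple of $\lambda^*$. By (E1) and (3), it vanishes unless $\zeta=\xi_i^*$. For $\mathbf a\in e$ and $w\in V$, (E2) now reads
$$\mu_{\mathbf a}(w+H(\mathbf a))=\mu_e(w+y_e,\xi_i^*). \tag{5}$$
The left side of (5) is therefore constant as $\mathbf a$ moves along any line. Hence it does not depend on $\mathbf a$, and it equals $\mu_{\mathbf 0}(w)$. By the homogeneous form of (E3), this is zero for $w\neq0$. For $w=0$ it is a multiple of $\lambda^*$ with mass zero, and so it is zero as well. By (5), $\mu=0$. $\square$
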